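# How Many Subgroups Can Repeated Data Splitting Handle? A Sharp Exponent in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational studies often search many subgroups for the largest treatment effect while adjusting for high-dimensional covariates. Guo, Wei, Wu and Wang (2021) showed that a bootstrap calibration built on repeated data splitting (R-Split) gives sharp confidence bounds when the number $p_1$ of subgroups is fixed. They conjectured that R-Split may become intractable when $p_1$ grows. We determine how far their result extends in linear models with Gaussian covariates and errors, assuming that the selected models contain the true one, a regular design, and a gap condition like theirs. Let $f$ be the fraction of the sample used for model selection, and let $q$ bound the probability that the model chosen on one split inflates the variance for a given subgroup. If selection uses only sample second moments, as the cross-validated Lasso does, the calibration is sharp whenever $q\le p_1^{-\theta}$ for some $\theta>f$. For every $\theta<f$, we give a Lasso example in which coverage tends to zero although each coordinate is asymptotically normal. For unrestricted selection rules, the critical exponent is $1$. The main tool is a hypercontractive inequality for subsampling Gaussian data that holds in every dimension.

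## 1 Introduction

### 1.1 Motivation and contributions

A subgroup that looks best in an observational study has passed through two rounds of selection: the covariates were chosen from the data, and so was the subgroup. Guo, Wei, Wu and Wang (2021), henceforth GWWW, correct for both with a calibrated bootstrap. Their confidence bounds are *sharp*, meaning that coverage converges to the nominal level.

When treatments and covariates are correlated, the more powerful version of their method uses the R-Split estimator of Wang, He and Xu (2020). R-Split selects covariates on a fraction $f$ of the sample, refits on the rest, and averages over many splits. Theorem 2 of GWWW covers this version only for a fixed number $p_1$ of subgroups. Their simulations show coverage declining with $p_1$, and they conjecture that the limiting distribution may be intractable when $p_1$ grows.

We locate the breakdown in Gaussian linear models. It is governed by the probability $q$ that one split selects covariates that inflate the variance for a given subgroup. Under the assumptions of Section 4.1, we make three contributions.

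First, we extend sharpness to growing $p_1$. A union bound suggests that R-Split can handle about $1/q$ subgroups. For every selection rule based on sample second moments, it handles nearly $q^{-1/f}$ (Theorem 1). With half-samples, averaging over splits therefore squares the allowance.

Second, we show that the exponent cannot be improved. Beyond it, the Lasso can drive coverage to zero, even without confounding and however slowly $p_1$ diverges. If the rule may react to individual observations, the exponent of the union bound is the correct one (Theorem 2).

Third, we prove the inequality behind the positive result (Theorem 3). It bounds the probability that a rare event recurs on several random subsamples, with constants free of the number of covariates. It also yields an error bound for stability selection at every threshold.

### 1.2 Related literature

The calibration is due to Guo and He (2021). Recent methods for inference on a winner, such as Zrnic and Fithian (2024) and Shi and Barber (2026), start from estimates whose error law is known or bounded. Our question is whether R-Split supplies such estimates.

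For averages of refitted estimates, Wang, He and Xu (2020) and Fei and Li (2021) prove normality for finitely many coordinates. Meinshausen, Meier and Bühlmann (2009) handle many coordinates by a conservative combination of p-values. High-dimensional approximations for U-statistics (Song, Chen and Kato, 2019) need subsamples of size $o(n)$. We know of no earlier threshold for the maximum of R-Split estimates.

The closest inequalities come from stability selection. If an event has probability $q$ on a half-sample, its frequency over half-samples reaches $\tau>1/2$ with probability at most $q^2/(2\tau-1)$ (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). Shah and Samworth reach smaller thresholds under shape assumptions on the law of the frequency. R-Split requires thresholds that tend to zero.

Our exponent is that of Gaussian hypercontractivity (Nelson, 1973), in the multi-function form of Chen, Dafnis and Paouris (2015), and our proof adapts the martingale argument of Neveu (1976). Applied directly, those inequalities give no gain here, because some observations belong to all the subsamples. The new step uses rotation invariance to show that such observations carry only their proportional share of the gradient. The general idea of recovering hypercontractivity by excluding local behavior appears in Keevash, Lifshitz, Long and Minzer (2024).

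## 2 Model setup and challenges

We observe $(Y,Z,X)$ with
$$
Y=Z\beta+X\gamma+\varepsilon,\qquad X=Z\Pi+G\Sigma^{1/2}. \tag{1}
$$
The subgroup design $Z\in\mathbb R^{n\times p_1}$ is nonrandom with full column rank, and may be binary or continuous. The matrix $\Sigma$ is positive definite. The entries of $G\in\mathbb R^{n\times p_2}$ and $\varepsilon\in\mathbb R^n$ are independent standard normals; unit error variance is only a normalization. All parameters may change with $n$. The targets are $\beta_{\max}=\max_j\beta_j$ and $\beta_{\hat s}$, where $\hat s$ indexes the largest R-Split estimate.

A *split* consists of a uniformly random training set $S$ of size $n_1=\lfloor fn\rfloor$, a uniformly random partition of $S$ into $K$ folds whose sizes differ by at most one, and a random seed. Here $f\in(0,1)$ and $K\ge1$ are fixed. Splits are independent of each other and of the data.

A *selection rule* maps a split and its training data to a model $\hat M\subset[p_2]$. It is a *covariance rule* if it uses the data only through the matrices $(Z,X,Y)_F'(Z,X,Y)_F$ of the folds $F$. Examples are the Lasso, forward selection and best subset selection, tuned by an information criterion or by $K$-fold cross-validation, with or without limits on model size.

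The following heuristic shows the difficulty.

**Example 1 (Over-fitting that survives splitting).** Suppose a covariate predicts treatment $j$ but not the outcome. If its full-sample score is $W$, its training score is about $\sqrt f\,W+\sqrt{1-f}\,N$, with $N$ standard normal. A threshold $\lambda$ admits it with probability $q\approx e^{-\lambda^2/2}$. When $|W|$ is well above $\lambda/\sqrt f$, nearly every split admits it, and averaging reproduces the over-fitted full-sample estimate. This has probability about $q^{1/f}$. It is negligible for one subgroup, but a search for the maximum seeks out the subgroups where it occurs.

*Notation.* Put $\ell=\log p_1$, $D=(Z,X)$, $\Psi=\mathbb E[D'D]$ and $\|a\|_\Psi^2=a'\Psi a$. Let $M_0$ be the support of $\gamma$, and let $H=\{j:\beta_j=\beta_{\max}\}$. Let $h$ be the largest diagonal entry of $Z(Z'Z)^{-1}Z'$, so that $h\ge p_1/n$. The symbol $\circ$ denotes the entrywise product.

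A vector in $\mathbb R^{p_1+p_2}$ *lives on* $M$ if its covariate coordinates vanish outside $M$. Let $\Psi_M$ be the submatrix of $\Psi$ for $D_M=(Z,X_M)$, and define
$$
a_j(M)=\Psi_M^{-1}e_j\ \text{ (padded with zeros)},\qquad V_j(M)=e_j'\Psi_M^{-1}e_j .
$$
Thus $V_j(M)$ is the first-order variance of the least squares estimate of $\beta_j$ in model $M$. If $M\supset M_0$, then $a_j(M)'\Psi a_j(M_0)=V_j(M_0)$, so
$$
\|a_j(M)-a_j(M_0)\|_\Psi^2=V_j(M)-V_j(M_0). \tag{2}
$$

## 3 Methodology

We study the procedure of GWWW (Section 3.2) with Gaussian multipliers. Fix $r\in(0,1/2)$ and $\alpha\in(0,1)$.

**Step 1.** Draw $B$ splits, with training sets $S_b$ and selected models $\hat M_b$. Let $\Omega_b$ be diagonal, with entries $n/(n-n_1)$ outside $S_b$ and zero on $S_b$. Put $\hat a_{jb}=(D_{\hat M_b}'\Omega_bD_{\hat M_b})^{-1}e_j$, padded with zeros, using a generalized inverse if needed. The R-Split estimate is
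$$
\tilde\beta_j=\frac1B\sum_{b=1}^B\hat a_{jb}'D'\Omega_bY .
$$

**Step 2.** Given residuals $\hat\varepsilon$, draw $u\sim N(0,I_n)$ and set
$$
\tilde\beta_j^*=\tilde\beta_j+\frac1B\sum_{b=1}^B\hat a_{jb}'D'(u\circ\hat\varepsilon).
$$

**Step 3.** Compute
$$
T^*=\max_j\big\{\tilde\beta_j^*-\tilde\beta_j-n^{r-1/2}(\tilde\beta_{\max}-\tilde\beta_j)\big\}.
$$

**Step 4.** Report the lower bound $L=\tilde\beta_{\max}-Q^*$, where $Q^*$ is the $(1-\alpha)$-quantile of $T^*$ given the data and the splits.

We normalize each refitting Gram matrix by the size of the refitting sample. The display in GWWW uses $n_1$, which agrees with this for half-samples.

## 4 Theoretical investigation and a comparison

### 4.1 Sharp inference with a growing number of subgroups

We work under the following assumptions, where $k\ge1$ bounds the model size and $p_2\ge2$.

**Assumption 1.** $p_1\to\infty$ and $h+k\log(p_2)/n=o(\log^{-4}n)$.

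**Assumption 2.** $|\hat M|\le k$ always, $\ell^4\le B\le n^2$, and $B\,\mathbb P(M_0\not\subset\hat M)\to0$.

**Assumption 3.** With $\bar\sigma^2=\max_j\max_{|M|\le k}V_j(M)$, the ratio $\bar\sigma^2/\min_jV_j(M_0)$ is bounded.

**Assumption 4.** $\|\hat\varepsilon-\varepsilon\|_\infty=o_P(1/\ell)$.

**Assumption 5.** $n^{r-1/2}(\beta_{\max}-\max_{j\notin H}\beta_j)/(\bar\sigma\sqrt\ell)\to\infty$, where a maximum over the empty set is $-\infty$.

Assumption 1 allows $p_2\gg n$, and it allows $p_1=o(n/\log^4n)$ when leverages are balanced. Assumption 2 excludes under-fitting. Assumption 3 makes the standard errors comparable. When $\bar\sigma\asymp n^{-1/2}$, Assumption 5 follows from Assumption 8 of GWWW.

Say that $M$ *disturbs* subgroup $j$ if $V_j(M)>(1+\ell^{-3})V_j(M_0)$, and define
$$
q=\max_j\mathbb P(\hat M\text{ disturbs }j).
$$
This probability concerns a single split.

**Theorem 1.** *In model (1), let Assumptions 1–5 hold, and let $q\le p_1^{-\theta+o(1)}$ for a constant $\theta$. Suppose that either*

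*(i) the rule is a covariance rule and $\theta>f$, or*

*(ii) the rule is arbitrary and $\theta>1$.*

*Then $\|\tilde\beta-\beta-\xi\|_\infty=o_P(\bar\sigma/\sqrt\ell)$ for some $\xi\sim N(0,\Xi)$, where $\Xi$ is the leading $p_1\times p_1$ block of $\Psi_{M_0}^{-1}$. Moreover,*
$$
\sup_x\big|\mathbb P(\tilde\beta_{\max}-\beta_{\max}\le x)-\mathbb P^*(T^*\le x)\big|=o_P(1),\qquad \mathbb P(L\le\beta_{\max})\to1-\alpha .
$$
*Both statements also hold with $\beta_{\hat s}$ in place of $\beta_{\max}$.*

Here $\mathbb P^*$ is the bootstrap law. In this range, R-Split has the first-order covariance of full-sample least squares on the true model. The proof is in Supplement C.

The condition on $q$ can sometimes be checked by counting.

**Corollary 1.** *In model (1), let Assumptions 1–5 hold with $\Sigma=I$ and $p_2\ge n$, and let each row of $\Pi$ have at most $d$ nonzero entries. Use a covariance rule that treats the covariates symmetrically and is unchanged when linear combinations of the columns of $Z$ are added to them. If $dk\le n^{1-\theta}$ for some $\theta>f$, the conclusions of Theorem 1 hold.*

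The unweighted Lasso with $Z$ unpenalized has these invariances. The corollary restricts $p_1$ only through Assumptions 1–5.

### 4.2 Both exponents are best possible

Consider a design in which each treatment has one associated covariate:
$$
\|Z'Z/n-I\|_{\rm op}\to0,\qquad \Sigma=I,\qquad \Pi=(\rho I_{p_1},0),\qquad \beta=0,\qquad \gamma=0, \tag{3}
$$
with $\rho$ constant. It is a simpler relative of the design in the power analysis of GWWW. For a constant $\theta>0$, let Lasso$(\theta)$ minimize
$$
\tfrac12\|Y_S-Z_S\beta-X_S\gamma\|^2+\lambda\sqrt{n_1}\,\|\gamma\|_1,\qquad \lambda=\sqrt{2\theta\ell},
$$
and select the support of $\hat\gamma$. If the support has more than $k=\lceil n/\log^6n\rceil$ elements, it keeps the $k$ coefficients of largest magnitude. This is a covariance rule.

**Theorem 2.** *In design (3), let $p_1\to\infty$, $h=o(\log^{-4}n)$ and $\ell^4\le B\le n^2$, and let Assumption 4 hold.*

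*(i) Fix $\rho\ge1$ and $\theta>0$, let $p_1\le p_2\le np_1^{\theta/2}/\log^7n$, and use Lasso$(\theta)$. Then Assumptions 1–5 hold, $q\le p_1^{-\theta+o(1)}$, and $\sqrt n\,\tilde\beta_j\to N(0,1)$ in law for each fixed $j$. The coverage satisfies*
$$
\mathbb P(L\le\beta_{\max})=\mathbb P(L\le\beta_{\hat s})\longrightarrow
\begin{cases}1-\alpha,&\theta>f,\\ 0,&\theta<f.\end{cases}
$$

*(ii) Fix $\theta\in(0,1)$ and let $p_2=2p_1$. There are a constant $\rho$ and a selection rule such that Assumptions 1–5 hold, $q\le p_1^{-\theta}$, and the coverage of both targets tends to zero.*

The proof is in Supplement D. The hypotheses can be met for every diverging $p_1=o(n/\log^4n)$. Cosine columns give $Z'Z=nI$ and $h\le2p_1/n$, and the residuals from regressing $Y$ on $Z$ satisfy Assumption 4. Hence no growth condition on $p_1$ alone can replace the condition on $q$. Part (i) includes $p_2\gg n$ when $p_1$ is a power of $n$.

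### 4.3 A comparison between covariance rules and arbitrary rules

The two exponents differ because of the following inequality. A *covariance event* is an event determined by a split and the second-moment matrices of its folds.

**Theorem 3.** *In model (1), let $E_1,\dots,E_m$ be the same covariance event evaluated on $m$ independent splits of one data set, and put $q_0=\mathbb P(E_1)$. For every $m\ge1$ and $0<\delta<1-f$,*
$$
\mathbb P(E_1\cap\dots\cap E_m)\le q_0^{\,m/\{1+(m-1)(f+\delta)\}}+Cm^2n\,e^{-c\delta^2/h},
$$
*where $C,c>0$ depend only on $f$ and $K$.*

This theorem needs none of Assumptions 1–5, and $p_2$ is arbitrary. The exponent approaches $1/f$ for large $m$ and small $\delta$. At the level of exponents, no covariance event persists across splits more than the threshold event of Example 1. The proof is in Supplement B.

**Corollary 2 (Stability selection at any threshold).** *Let the observations be i.i.d. nondegenerate Gaussian vectors of any dimension. Let $E$ be determined by a split and the sample means and covariances of its folds. Put $q_0=\mathbb P(E)$ and $\pi=\mathbb P(E\mid\text{data})$. For all $\tau,\epsilon\in(0,1)$,*
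$$
\mathbb P(\pi\ge\tau)\le C\big(q_0^{1/f-\epsilon}+e^{-cn}\big),
$$
*where $C,c>0$ depend only on $f,K,\tau,\epsilon$.*

For half-samples, this gives a nearly quadratic bound below the threshold $1/2$, with no shape assumption. It fails for arbitrary events. Suppose $E$ says that the training set contains an extreme observation. Then $\pi\ge n_1/n$ whenever the full sample contains one, which happens with probability at least $q_0$.

## 5 Conclusion

Under our Gaussian model and assumptions, R-Split stays sharp far beyond a fixed number of subgroups, but it does break down. The critical number of subgroups is $q^{-1/f+o(1)}$ over covariance rules and $q^{-1+o(1)}$ over all rules. Raising the number of splits, even to $n^2$, does not prevent the failure. Lowering $f$ at a given $q$ enlarges the valid range, provided the selected models still contain the true one. The boundary case $\theta=f$ and non-Gaussian data remain open.

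## Supplementary material

### A. Standard tools

**(F1) Matrix Chernoff bounds** (Tropp, 2011, 2012). Let $Q_i'$ be the rows of an orthonormal basis of $\mathrm{col}(Z)$, so $\|Q_i\|^2\le h$, and let $0<x<1$. Then
$$
\mathbb P\Big(\Big\|\sum_i\omega_iQ_iQ_i'-I\Big\|_{\rm op}>x\Big)\le2p_1e^{-x^2/(3Ah)}
$$
in each of two cases: the $\omega_i\in[0,A]$ are independent with mean one; or $\omega_i=A\,1\{i\in T\}$ for a uniformly random set $T$ of size $n/A$.

**(F2) Concentration on the sphere** (Vershynin, 2018, Section 5.1). If $\zeta$ is uniform on the unit sphere of $\mathbb R^N$ and $g$ is $A$-Lipschitz, then $\|g(\zeta)-\mathbb Eg(\zeta)\|_{\psi_2}\le CA/\sqrt N$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**(F3) Nazarov's inequality** (Chernozhukov, Chetverikov and Kato, 2017). Consider at most $p_1$ centered jointly Gaussian variables with standard deviations at least $\underline\sigma$. Their maximum lies in a given interval of length $x$ with probability at most $x(\sqrt{2\ell}+2)/\underline\sigma$.

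**(F4) Gaussian designs.** Let $A$ be an $N\times p$ standard Gaussian matrix, with $p\ge2$. With probability tending to one as $N\to\infty$,
$$
\|Ay\|\ge\tfrac14\sqrt N\|y\|_2-9\sqrt{\log p}\,\|y\|_1\quad\text{for all }y
$$
(Raskutti, Wainwright and Yu, 2010). With probability tending to one, every submatrix with at most $N$ columns has squared operator norm at most $CN\log p$, by Gaussian concentration and a union bound. Almost surely, Lasso solutions with design $A$ are unique and have at most $N$ nonzero entries (Tibshirani, 2013).

### B. Proof of Theorem 3 and Corollary 2

We may assume $h\le c_0\delta$ for a small constant $c_0$, since otherwise the bound is trivial for large $C$. In particular $p_1\le c_0\delta n$. Put
$$
\varphi=f+\delta,\qquad \kappa=1+(m-1)\varphi\in[1,m].
$$
In this section matrix norms are Frobenius norms, and $P_b$ sets the rows outside $S_b$ to zero.

**Step 1: balanced splits.** Call the splits *balanced* if, for all $b\ne b'$, every fold $F$ of split $b$, and every $z\in\mathrm{col}(Z)$,
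$$
|F\cap S_{b'}|\le(f+\delta/2)(|F|-p_1),\qquad \|z_{F\cap S_{b'}}\|^2\le(f+\delta/2)\|z_F\|^2 .
$$
The size of $F\cap S_{b'}$ is hypergeometric with mean $|F|n_1/n$. Given its size, this set is a uniformly random subset of $[n]$, and so is $F$. Apply Hoeffding's inequality to the size and (F1) to both sets, with deviations a small multiple of $\delta$. Since $1/h\le n$, the splits are balanced except with probability $Cm^2p_1e^{-c\delta^2/h}$. In Steps 2 and 3 we condition on balanced splits.

**Step 2: random rotations spread mass evenly.** Let $\mathcal O_b$ be the group of orthogonal $n\times n$ matrices $O$ that are block diagonal over the folds of split $b$, equal the identity outside $S_b$, and satisfy $OZ=Z$. Let $O$ be Haar distributed on $\mathcal O_b$. We claim that for $b'\ne b$ and any fixed matrix $v$ with $P_bv=v$, whatever its number of columns,
$$
\mathbb P\big(\|P_{b'}Ov\|^2>\varphi\|v\|^2\big)\le\epsilon_n:=2e^{-c\delta^2n}. \tag{4}
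$$

Let $x$ be one column of $v$ restricted to one fold $F$. Write $x=z+y$, with $z\in\mathrm{col}(Z_F)$ and $y$ in its orthogonal complement in $\mathbb R^F$. Then $Ox=z+\|y\|\zeta$, where $\zeta$ is uniform on the unit sphere of that complement. The complement has dimension at least $|F|-p_1\ge cn$. By balance,
$$
\mathbb E\|P_{b'}Ox\|^2\le\|P_{b'}z\|^2+\|y\|^2\frac{|F\cap S_{b'}|}{|F|-p_1}\le(f+\delta/2)\|x\|^2 .
$$

As a function of $\zeta$, the quantity $\|P_{b'}Ox\|^2$ is $2\|x\|^2$-Lipschitz. By (F2), its centered version has sub-Gaussian norm at most $C\|x\|^2/\sqrt n$. Sum over columns and folds using the triangle inequality, which needs no independence. The centered version of $\|P_{b'}Ov\|^2$ then has sub-Gaussian norm at most $C\|v\|^2/\sqrt n$. This proves (4).

**Step 3: a martingale argument.** Let $\mathbf G_t$ be a standard Brownian motion in $\mathbb R^{n\times(p_2+1)}$ with $\mathbf G_1=(G,\varepsilon)$. Regard $g_b=\max(1_{E_b},e^{-n})$ as a function of $\mathbf G_1$. It depends only on the rows in $S_b$.

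For $O\in\mathcal O_b$, replacing $\mathbf G_1$ by $O\mathbf G_1$ replaces $(Z,X,Y)$ by $O(Z,X,Y)$. This preserves the second moments of each fold, so $g_b$ is $\mathcal O_b$-invariant. Define
$$
\phi_b(t,x)=\mathbb E\,g_b\big(x+\sqrt{1-t}\,\mathbf G_1\big),\qquad v_b=\nabla_x\log\phi_b(t,\mathbf G_t),\qquad J_t=\prod_{b=1}^m\phi_b(t,\mathbf G_t)^{1/\kappa}.
$$
For $t<1$, the function $\phi_b$ is smooth and invariant, so its gradient is equivariant. Hence $P_bv_b=v_b$, and $v_b$ has the law of $Ov_b$ for an independent Haar $O$. By (4),
$$
\mathbb E\big(\|P_{b'}v_b\|^2-\varphi\|v_b\|^2\big)_+\le\epsilon_n\,\mathbb E\|v_b\|^2. \tag{5}
$$

Each $\phi_b(t,\mathbf G_t)$ is a martingale with values in $[e^{-n},1]$ and limit $g_b$. Apply Itô's formula on $[0,t]$ and let $t\uparrow1$. This gives
$$
\mathbb E\int_0^1\|v_b\|^2dt=2\{\log\phi_b(0,0)-\mathbb E\log g_b\}\le2n
$$
and
$$
\mathbb EJ_1-J_0=\frac1{2\kappa^2}\,\mathbb E\int_0^1J_t\Big(\Big\|\sum_bv_b\Big\|^2-\kappa\sum_b\|v_b\|^2\Big)dt .
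$$

For $b\ne b'$,
$$
\langle v_b,v_{b'}\rangle=\langle P_{b'}v_b,P_bv_{b'}\rangle\le\tfrac12\big(\|P_{b'}v_b\|^2+\|P_bv_{b'}\|^2\big).
$$
So the factor multiplying $J_t$ is at most $\sum_{b\ne b'}(\|P_{b'}v_b\|^2-\varphi\|v_b\|^2)$, summed over ordered pairs. Since $0\le J_t\le1$, inequality (5) yields $\mathbb EJ_1\le J_0+m^2n\epsilon_n$.

**Step 4: averaging over splits.** We have $J_1\ge1_{E_1\cap\dots\cap E_m}$ and $J_0=\prod_b\mathbb E[g_b\mid\text{split }b]^{1/\kappa}$. By independence of the splits and Jensen's inequality, the average of $J_0$ over all splits is at most
$$
\min(1,q_0+e^{-n})^{m/\kappa}\le q_0^{m/\kappa}+me^{-n}.
$$
Adding the probability of imbalance proves Theorem 3. ∎

For Corollary 2, take $Z$ to be a column of ones, so that $h=1/n$. We have $\mathbb E\pi^m=\mathbb P(E_1\cap\dots\cap E_m)$. Choose $m$ and $\delta$ with $m/\kappa\ge1/f-\epsilon$, and apply Markov's inequality. ∎

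We record a consequence for the fraction $\hat\pi$ of $B\ge\ell^4$ splits on which an event occurs. If $\hat\pi\ge\tau$ and $\tau B\ge2m$, the event occurs on all members of at least $(\tau B/2)^m$ ordered $m$-tuples of distinct splits. Therefore
$$
\mathbb P(\hat\pi\ge\tau)\le(2/\tau)^m\,\mathbb P(E_1\cap\dots\cap E_m).
$$
Under Assumption 1, the additive term in Theorem 3 is smaller than every power of $n$ for fixed $m$ and $\delta$. As these are arbitrary, a covariance event with $q_0\le p_1^{-\theta+o(1)}$ satisfies
$$
\mathbb P(\hat\pi\ge\ell^{-3})\le p_1^{-\theta/f+o(1)}. \tag{6}
$$
For an arbitrary event, Markov's inequality gives the bound $p_1^{-\theta+o(1)}$.

### C. Proof of Theorem 1 and Corollary 1

Put $\eta=(h+k\log(p_2)/n)^{1/2}\log n$. Assumption 1 gives $\eta=o(1/\ell)$. Stochastic orders refer to the joint law of the data, splits and multipliers.

**Lemma 1.** *Under Assumptions 1 and 2, with probability tending to one,*
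$$
\big|a'D'\Omega Da-\|a\|_\Psi^2\big|\le C\eta\|a\|_\Psi^2
$$
*for all $\Omega\in\{I,\mathrm{diag}(\varepsilon_i^2),\Omega_1,\dots,\Omega_B\}$ and all $a$ living on a model of size at most $k$.*

*Proof.* Write $Da=z+Gy$, where $z\in\mathrm{col}(Z)$ and $y$ lies in one of at most $p_2^k$ fixed subspaces of dimension at most $k$. Then $\|a\|_\Psi^2=\|z\|^2+n\|y\|^2$.

With probability tending to one, every listed $\Omega$ satisfies
$$
\|\Omega\|_{\rm op}\le C\log n,\qquad |\mathrm{tr}\,\Omega-n|\le\eta n,\qquad \big|z'\Omega z-\|z\|^2\big|\le C\eta\|z\|^2\ \text{ on }\mathrm{col}(Z).
$$
The last bound is (F1). For $\mathrm{diag}(\varepsilon_i^2)$, first truncate at $4\log n$. This changes the means by $O(1/n)$ and, with probability tending to one, changes no entry.

These matrices are independent of $G$, so we condition on them. For fixed unit vectors $y$ and $z\in\mathrm{col}(Z)$, and $0<x<1$, Bernstein's inequality and the Gaussian tail bound give
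$$
\mathbb P\big(|y'G'\Omega Gy-\mathrm{tr}\,\Omega|>xn\big)+\mathbb P\big(|z'\Omega Gy|>x\sqrt n\big)\le4e^{-cx^2n/\log n}.
$$
Take $x=C\eta$ and a union bound over the matrices, the subspaces and $1/4$-nets of the unit spheres. The number of events has logarithm $O(p_1+k\log p_2+\log n)$, whereas $\eta^2n/\log n\ge(p_1+k\log p_2)\log n$. ∎

Write $a_{jb}=a_j(\hat M_b)$ and $a_j^0=a_j(M_0)$, and define
$$
R_j=\frac1B\sum_b(a_{jb}-a_j^0)'D'\Omega_b\varepsilon,\qquad R_j^*=\frac1B\sum_b(a_{jb}-a_j^0)'D'(u\circ\varepsilon).
$$

**Lemma 2.** *Under Assumptions 1, 2 and 4, uniformly in $j$,*
$$
\tilde\beta_j-\beta_j=(Da_j^0)'\varepsilon+R_j+o_P(\bar\sigma/\sqrt\ell),
$$
$$
\tilde\beta_j^*-\tilde\beta_j=(Da_j^0)'(u\circ\varepsilon)+R_j^*+o_P(\bar\sigma/\sqrt\ell).
$$
*Moreover, $\max_j(|R_j|+|R_j^*|)=O_P(\sqrt\ell)\,\Delta$, where $\Delta^2=\max_jB^{-1}\sum_b\|a_{jb}-a_j^0\|_\Psi^2$.*

*Proof.* With probability tending to one, the bounds of Lemma 1 hold and every $\hat M_b$ contains $M_0$. All refits are then nonsingular, and
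$$
\tilde\beta_j-\beta_j=\frac1B\sum_b\hat a_{jb}'D'\Omega_b\varepsilon,\qquad \|\hat a_{jb}-a_{jb}\|_\Psi\le C\eta\bar\sigma .
$$

Let $x_{jb}$ denote either $\hat a_{jb}-a_{jb}$ or $a_{jb}-a_j^0$. It is determined by $D$, split $b$ and $\varepsilon_{S_b}$, whereas $\Omega_b\varepsilon$ involves only the remaining errors. Hence
$$
x_{jb}'D'\Omega_b\varepsilon=\|\Omega_bDx_{jb}\|\,N_{jb},
$$
where $N_{jb}$ is conditionally standard normal, or zero if the norm vanishes.

Jensen's inequality gives $\mathbb E\exp\{\sum_bN_{jb}^2/(4B)\}\le\sqrt2$, whatever the dependence across splits. A union bound then gives $\max_jB^{-1}\sum_bN_{jb}^2=O_P(\ell)$. By Cauchy–Schwarz and Lemma 1, uniformly in $j$,
$$
\Big|\frac1B\sum_bx_{jb}'D'\Omega_b\varepsilon\Big|\le O_P(\sqrt\ell)\Big(\frac1B\sum_b\|x_{jb}\|_\Psi^2\Big)^{1/2}.
$$
This bounds $R_j$. It also shows that replacing $\hat a_{jb}$ by $a_{jb}$ costs $O_P(\eta\bar\sigma\sqrt\ell)=o_P(\bar\sigma/\sqrt\ell)$.

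It remains to replace $\bar\Omega=B^{-1}\sum_b\Omega_b$ by $I$ in the leading term. Given $D$, the vector $(\bar\Omega-I)Da_j^0$ is an average of $B$ independent centered vectors of norm at most $C\|Da_j^0\|$. By the bounded differences inequality and Lemma 1, its norm is $O_P(\bar\sigma\sqrt{\ell/B})$ uniformly in $j$. It is independent of $\varepsilon$, so its inner product with $\varepsilon$ is uniformly $O_P(\bar\sigma\ell/\sqrt B)=O_P(\bar\sigma/\ell)$.

For the bootstrap, condition on the data and splits. The remainder in the second expansion is centered Gaussian, with standard deviation at most
$$
\frac1B\sum_b\Big\{\|\hat\varepsilon-\varepsilon\|_\infty\|D\hat a_{jb}\|+\|\varepsilon\circ D(\hat a_{jb}-a_{jb})\|\Big\}=o_P(\bar\sigma/\ell),
$$
uniformly in $j$. Likewise, $R_j^*$ is centered Gaussian with standard deviation at most $C\Delta$. Taking maxima over $j$ costs a factor $O_P(\sqrt\ell)$. ∎

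*Proof of Theorem 1.* Let $\hat\pi_j$ be the fraction of splits that disturb $j$. Use (6) in case (i) and Markov's inequality in case (ii). A union bound gives $\max_j\hat\pi_j<\ell^{-3}$ with probability tending to one. By (2), we then have $\Delta^2\le2\bar\sigma^2\ell^{-3}$. So $R_j$ and $R_j^*$ are uniformly $O_P(\bar\sigma/\ell)$.

The leading vector in the first expansion of Lemma 2 is Gaussian given $D$. The leading vector in the second is Gaussian given the data and splits. By Lemma 1, both conditional covariances have the form $\Xi^{1/2}(I+E)\Xi^{1/2}$, with $\|E\|_{\rm op}\le C\eta$ with probability tending to one.

Such a vector equals $\Xi^{1/2}(I+E)^{1/2}N$ for a conditionally standard normal $N$. It differs from $\Xi^{1/2}N$ by $O_P(\eta\bar\sigma\sqrt\ell)$ in maximum norm. Therefore, in that norm,
$$
\tilde\beta-\beta=\xi+o_P(\bar\sigma/\sqrt\ell),\qquad \tilde\beta^*-\tilde\beta=\xi^*+o_P(\bar\sigma/\sqrt\ell),
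$$
where $\xi\sim N(0,\Xi)$ and $\xi^*$ has the same law under $\mathbb P^*$.

Both vectors are $O_P(\bar\sigma\sqrt\ell)$ in maximum norm. By Assumption 5, with probability tending to one, $\hat s\in H$ and the maximum defining $T^*$ is attained in $H$. For $j\in H$, the calibration offset is $O_P(n^{r-1/2}\bar\sigma\sqrt\ell)=o_P(\bar\sigma/\sqrt\ell)$. Thus
$$
\tilde\beta_{\max}-\beta_{\max}=\max_{j\in H}\xi_j+o_P(\bar\sigma/\sqrt\ell),\qquad T^*=\max_{j\in H}\xi_j^*+o_P(\bar\sigma/\sqrt\ell).
$$
By (F3) and Assumption 3, both distribution functions approach the continuous distribution function of $\max_{j\in H}\xi_j$ uniformly, the second in probability. This gives the bootstrap approximation and the coverage. Finally, $\beta_{\hat s}=\beta_{\max}$ when $\hat s\in H$. ∎

*Proof of Corollary 1.* The rule selects the same model when $X$ is replaced by $G$. The columns of $G$ outside $M_0$ are i.i.d. and independent of everything else. So each is selected with probability at most $k/(p_2-|M_0|)$.

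Since $V_j(M)=[(Z'Z)^{-1}]_{jj}+n^{-1}\sum_{l\in M}\Pi_{jl}^2$, a model that disturbs $j$ must contain one of at most $d$ such columns. Assumptions 1 and 2 give $|M_0|\le k=o(n)$. Hence $q\le2dk/n\le2p_1^{-\theta}$ for large $n$, and Theorem 1(i) applies. ∎

### D. Proof of Theorem 2

Let $G_j$ be the $j$th column of $G$. In design (3), $M_0=\emptyset$, $H=[p_1]$, and
$$
Da_j(M)=Z(Z'Z)^{-1}e_j-\frac\rho n\,1\{j\in M\}\,G_j,\qquad nV_j(M)=1+\rho^2\,1\{j\in M\}+o(1).
$$
So Assumptions 1–5 hold in both parts, for any rule with $|\hat M|\le k$. For large $n$, a model disturbs $j$ exactly when it contains $j$. Let $\hat\pi_j$ be the fraction of splits that select $j$, and put
$$
U=\sqrt n\,(Z'Z)^{-1}Z'\varepsilon,\qquad W_j=G_j'\varepsilon/\sqrt n,\qquad W_{jb}=G_j'\Omega_b\varepsilon/\sqrt n .
$$

**The estimate.** Lemma 2 gives, uniformly in $j$,
$$
\sqrt n\,\tilde\beta_j=U_j-\frac\rho B\sum_b1\{j\in\hat M_b\}\,W_{jb}+o_P(1).
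$$
For fixed $j$, the middle term has mean absolute value $O(\sqrt q)$. This proves asymptotic normality whenever $q\to0$.

Given the data, $W_{jb}$ has mean $W_j$ and variance at most $C\|G_j\circ\varepsilon\|^2/n$. By Lemma 1, this variance is $O_P(1)$ uniformly in $j$. Hence, for any index $j^*$ that depends on the data but not on the splits,
$$
\sqrt n\,\tilde\beta_{j^*}=U_{j^*}-\rho\,\hat\pi_{j^*}W_{j^*}+O_P(1). \tag{7}
$$

**The critical value.** By Lemmas 1 and 2, $\sqrt n(\tilde\beta_j^*-\tilde\beta_j)$ is within $o_P(1)$ of a conditionally centered Gaussian variable with variance $1+\rho^2\hat\pi_j^2+o_P(1)$, uniformly in $j$. Also $T^*\le\max_j(\tilde\beta_j^*-\tilde\beta_j)$.

Suppose the expected number of $j$ with $\hat\pi_j\ge\ell^{-3}$ is at most $p_1^{\nu+o(1)}$, for a constant $\nu>0$. Markov's inequality and separate Gaussian union bounds over these indices and the others give
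$$
\sqrt n\,Q^*\le\Big[\max\big\{1,\sqrt{(1+\rho^2)\nu}\big\}+o_P(1)\Big]\sqrt{2\ell}. \tag{8}
$$

**Lemma 3.** *Apply Lasso$(\theta)$ to the first $p$ covariates, where $p_1\le p\le np_1^{\theta/2}/\log^7n$.*

*(a) Each covariate is selected with probability at most $p_1^{-\theta+o(1)}$.*

*(b) Let $\mathcal I\subset[p_1]$ be determined by $\varepsilon$ and the columns of $G$ beyond the first $p$. Suppose $\log|\mathcal I|/\ell\to w^2$ in probability, with $w>\sqrt{\theta/f}$. Let $j^*$ minimize $W_j$ over $\mathcal I$. Then $W_{j^*}=-(w+o_P(1))\sqrt{2\ell}$, and the Lasso selects $j^*$ on a fraction $1-o_P(1)$ of the splits.*

*Proof.* Fix a split. Let $P$ project onto the vectors that are supported on $S$ and orthogonal to the columns of $Z$. Its rank $N$ lies between $n_1-p_1$ and $n_1$. Profiling out $\beta$ leaves a Lasso with response $e=P\varepsilon$ and design $\tilde G=P(G_1,\dots,G_p)$. In an orthonormal basis of the range of $P$, these have independent standard normal entries.

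Let $r_j$ be the residual of the fit constrained to have $\gamma_j=0$. It is independent of $G_j$, and $\|r_j\|\le\|e\|$. By uniqueness and the optimality conditions,
$$
\hat\gamma_j\ne0\quad\Longleftrightarrow\quad|G_j'r_j|>\lambda\sqrt{n_1}. \tag{9}
$$
We have $\|e\|\le(1+n^{-1/4})\sqrt{n_1}$ except with probability $e^{-c\sqrt n}$. Part (a) now follows from the Gaussian tail bound.

For (b), we first show that all these fits are small. Put
$$
z=\tilde G'e/\sqrt{n_1},\qquad \Lambda^2=\sum_{l\le p}(|z_l|-\lambda+2)_+^2 .
$$
Given $e$, the $z_l$ are centered Gaussian with variance $1+o_P(1)$. Hence $\mathbb E[\Lambda^2\mid e]\le p\,p_1^{-\theta+o_P(1)}$, and $\Lambda^2=o_P(n/\log^7n)$.

For the unconstrained fit, or any of the constrained fits, write $g=\sqrt{n_1}\,\hat\gamma$. The optimality conditions give
$$
\|\tilde G\hat\gamma\|^2=g'z-\lambda\|g\|_1\le\Lambda\|g\|_2-2\|g\|_1 .
$$
In particular $\|g\|_1\le\Lambda\|g\|_2$. So (F4) gives $\|\tilde G\hat\gamma\|\ge\|g\|_2/5$ with probability tending to one. On that event, $\|\tilde G\hat\gamma\|\le5\Lambda$ for all the fits at once.

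Next we check that the size limit does not bind. An active covariate $l$ of the unconstrained fit satisfies $|z_l|\ge\lambda-1$ or $|\tilde G_l'\tilde G\hat\gamma|\ge\sqrt{n_1}$. At most $\Lambda^2$ covariates are of the first kind. By the operator norm bound in (F4), at most $C\Lambda^2\log p$ are of the second. The support therefore has size $o_P(k)$.

Given $(\mathcal I,\varepsilon)$, the $W_j$ with $j\le p_1$ are independent $N(0,\|\varepsilon\|^2/n)$. This gives the stated size of $W_{j^*}$. Let $G_j^\perp$ be the component of $G_j$ orthogonal to $\varepsilon$, so that
$$
G_j'r_j=\sqrt n\,W_j\,\frac{\varepsilon'r_j}{\|\varepsilon\|^2}+(G_j^\perp)'r_j .
$$

Given $\varepsilon$, the vector $G_j^\perp$ is independent of $W_j$, the other columns of $G$ and the split. Together with $\varepsilon$, these determine $r_j$ and the event $\{j^*=j\}$. So the last term is $O_P(\sqrt n)$ at $j=j^*$.

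Since $\max_j\|r_j-e\|=o_P(\sqrt n)$, the ratio $\varepsilon'r_j/\|\varepsilon\|^2$ is $f+o_P(1)$ uniformly in $j$. Therefore
$$
|G_{j^*}'r_{j^*}|/\sqrt{n_1}=(w\sqrt f+o_P(1))\sqrt{2\ell},
$$
which exceeds $\lambda$ with probability tending to one. By (9), each split selects $j^*$ with probability tending to one. Markov's inequality completes the proof. ∎

*Proof of Theorem 2(i).* Lemma 3(a) bounds $q$, and Theorem 1 covers $\theta>f$. Let $\theta<f$. By (6), the bound (8) holds with $\nu=1-\theta/f$.

Fix $w\in(\sqrt{\theta/f},1)$, and let $\mathcal I$ index the $\lceil p_1^{w^2}\rceil$ largest coordinates of $U$. By (3), $U$ is within $o_P(\sqrt\ell)$ of a standard normal vector in maximum norm. Hence
$$
\min_{j\in\mathcal I}U_j=\big(\sqrt{1-w^2}+o_P(1)\big)\sqrt{2\ell}.
$$
Lemma 3(b) and (7) give
$$
\sqrt n\,\tilde\beta_{\max}\ge\big(\sqrt{1-w^2}+\rho w-o_P(1)\big)\sqrt{2\ell}.
$$

It remains to choose $w$ so that this constant exceeds the one in (8).

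- If $\theta/f<\rho^2/(1+\rho^2)$, take $w^2=\rho^2/(1+\rho^2)$. The constant is $\sqrt{1+\rho^2}$, which suffices because $\nu<1$.
- Otherwise $(1+\rho^2)\nu\le1$, so the constant in (8) is $1$. Any admissible $w$ works, because $\rho\ge1$ and $\sqrt{1-w^2}+w>1$.

In both cases $\mathbb P(L>0)\to1$, while $\beta_{\max}=\beta_{\hat s}=0$. ∎

*Proof of Theorem 2(ii).* Put $w=\sqrt{1-\theta}$ and $\rho=2/(fw)$. Choose $\theta_0\in(0,fw^2)$ so that $\nu=w^2-\theta_0/f$ satisfies $(1+\rho^2)\nu<1$. Choose $x_n$ so that the maximum of $n$ independent standard normals exceeds $x_n$ with probability $p_1^{-\theta}$.

The rule runs Lasso$(\theta_0)$ on the first $p_1$ covariates. It retains a selected covariate $j$ only if $X_{i,p_1+j}>x_n$ for some training observation $i$. Thus $q\le p_1^{-\theta}$.

Let $\mathcal I=\{j:\max_{i\le n}X_{i,p_1+j}>x_n\}$. This set is independent of the Lasso fits, and $\log|\mathcal I|/\ell\to w^2$ in probability. Applying (6) to the Lasso gives
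$$
\mathbb P(\hat\pi_j\ge\ell^{-3})\le p_1^{-\theta-\theta_0/f+o(1)}=p_1^{\nu-1+o(1)}.
$$
By (8), $\sqrt n\,Q^*\le(1+o_P(1))\sqrt{2\ell}$.

Take $j^*$ as in Lemma 3(b). The first observation with $X_{i,p_1+j^*}>x_n$ lies in a fraction $f+o_P(1)$ of the training sets. Together with Lemma 3(b), this gives $\hat\pi_{j^*}\ge f-o_P(1)$.

Given $\varepsilon$ and $\mathcal I\ne\emptyset$, the index $j^*$ is uniform on $[p_1]$ by symmetry, so $U_{j^*}=O_P(1)$. Now (7) yields
$$
\sqrt n\,\tilde\beta_{\max}\ge(\rho fw-o_P(1))\sqrt{2\ell}=(2-o_P(1))\sqrt{2\ell}.
$$
Again $\mathbb P(L>0)\to1$. ∎
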